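\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Atot}{\cA_{\mathrm{tot}}}
\newcommand{\otilde}{\tilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\bm P}
\newcommand{\bp}{\bm p}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Sweep}{\textnormal{\texttt{Sweep}}}
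\newcommand{\Track}{\textnormal{\texttt{Track}}}
\newcommand{\RVI}{\textnormal{\texttt{ReweightedVI}}}

\title{Value Iteration in Cube-Root Time per Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that computes an $\varepsilon$-optimal policy of a discounted Markov decision process in time
\[
\otilde\bigl(N+N^{2/3}(\Atot H)^{1/3}+|\cS|\,H\min\{d,H^2\}\bigr),
\]
with polylogarithmic dependence on $1/\varepsilon$. Here $H=(1-\gamma)^{-1}$ is the effective horizon, there are $|\cS|$ states and $\Atot$ state-action pairs, and the known transition matrix has $N$ nonzero entries, at most $d$ per row. The last term does not depend on the number of actions, so when actions are plentiful the running time is $\otilde(NH^{1/3})$. Value iteration and its variance-reduced refinements spend at least $H$ time per state-action pair, and interior point methods lose a polynomial factor in $|\cS|$. If the actions share a small set of transition distributions, our running time becomes nearly linear in $\Atot$.

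The algorithm backs up a small, adaptively reweighted random sample of the actions. It monitors the others by sampling differences of truncated value increments across their transitions. Actions that are expensive to monitor are monitored less accurately, and we prove that an optimal policy cannot use such actions often.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Computing a good policy for a Markov decision process (MDP) is a basic algorithmic task in reinforcement learning and operations research \cite{Put94,Pow11}. In many instances the actions far outnumber the states. An inventory or savings problem has one action for every feasible quantity, and a discretized control problem has one for every grid point of the control set.

We study this task for a \emph{discounted MDP (DMDP)} $(\cS,\cA,\bP,\bm r,\gamma)$. The set $\cS$ of states is finite. The set $\cA$ of state-action pairs, which we simply call \emph{actions}, is a disjoint union of nonempty sets $\cA_s$ for $s\in\cS$, and $\Atot:=|\cA|$. Taking action $a\in\cA_s$ in state $s$ earns a reward $r_a\in[0,1]$ and leads to a state drawn from the distribution $\bp_a$, which is row $a$ of $\bP$. A policy $\pi$ selects one action in each state. Its value $\bv^\pi(s)$ is the expected sum of rewards from $s$, discounted by $\gamma\in(0,1)$ per step. With $\bv^\star:=\max_\pi\bv^\pi$, a vector $\bv$ is \emph{$\varepsilon$-optimal} if $\|\bv-\bv^\star\|_\infty\le\varepsilon$, and a policy is $\varepsilon$-optimal if its value is. We work in the \emph{offline setting}, where $\bP$ is given explicitly, and write
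\[
H:=(1-\gamma)^{-1},\qquad N:=\nnz(\bP).
\]
The notation $\otilde(\cdot)$ suppresses polylogarithmic factors in $\Atot$, $H$, $1/\varepsilon$ and the inverse failure probability $1/\delta$.

Value iteration solves the problem in $\otilde(NH)$ time. Sidford, Wang, Wu and Ye \cite{SWWY18} combined it with sampling and variance reduction to obtain $\otilde(N+\Atot H^3)$. Jin, Karmarkar, Sidford and Wang introduced truncation and recursive variance reduction to obtain $\otilde(N+\Atot H^2)$ \cite{JKSW24}, and later obtained $\otilde(N+\sqrt{N\Atot}\,H)$ \cite{JKSW25}. They asked in \cite{JKSW24} whether the factor $H^2$ in their time and sample bounds can be lowered to $H$. Chen, Lu and Zhang \cite{CLZ26} recently achieved this for the sample complexity of model-free learning with a generative model.

A cost of $H$ per action looks like the natural end of this line of work. It is what value iteration pays on sparse instances, and a broad class of first-order methods cannot use fewer iterations in the worst case \cite{GG23}. It is also the minimax sample complexity $\Atot H^3\varepsilon^{-2}$ \cite{AMK13} evaluated at the coarsest accuracy $\varepsilon=\Theta(H)$. Interior point methods (IPMs) avoid polynomial dependence on $H$, but on sparse instances they pay at least $\sqrt{|\cS|}$ per action instead.

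On the other hand, an optimal policy uses only $|\cS|$ of the actions. This raises two questions. \emph{Must every action be processed $H$ times?} \emph{Or can the linear dependence on the horizon be confined to a term that does not grow with the number of actions?}

\subsection{Our results}

We show that it can be so confined. Let
\[
N_1:=\sum_{s\in\cS}\max_{a\in\cA_s}\nnz(\bp_a)
\]
be the largest number of transitions used by a single policy. Thus $\otilde(N_1H)$ is the cost of evaluating one policy by fixed-point iteration, and $N_1\le d|\cS|$ if each row of $\bP$ has at most $d$ nonzero entries. Our main result finds an $\varepsilon$-optimal policy at this cost plus that of at most $H^{1/3}$ passes over the input.

\begin{theorem}\label{thm:main}
In the offline setting, an $\varepsilon$-optimal policy and $\varepsilon$-optimal values can be computed with probability $1-\delta$ in time
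\[
\otilde\bigl(N+N^{2/3}(\Atot H)^{1/3}+N_1H\bigr)\ \le\ \otilde\bigl(NH^{1/3}+N_1H\bigr).
\]
\end{theorem}

Suppose, for example, that every state has $A$ actions and all rows have comparable sparsity. Then $N_1=O(N/A)$, and Theorem~\ref{thm:main} improves on value iteration by a factor of at least $\min\{A,H^{2/3}\}$, up to logarithms. For $A\ge H^{2/3}$ the running time is $\otilde(NH^{1/3})$. This is below the $\sqrt H$ rate that momentum attains for the much easier problem of evaluating a reversible policy \cite{GG23}. No relation between the actions, such as smoothness, convexity or low rank, is assumed.

A standard sparsification step removes the row sparsity from the last term.

\begin{theorem}\label{thm:dense}
In the offline setting, an $\varepsilon$-optimal policy and $\varepsilon$-optimal values can be computed with probability $1-\delta$ in time $\otilde(N+N^{2/3}(\Atot H)^{1/3}+|\cS|H^3)$.
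\end{theorem}

The middle term in both theorems is a weighted geometric mean of $N$ and $\Atot H$. It therefore never exceeds the bound $N+\Atot H$ asked for in \cite{JKSW24}, and it is polynomially smaller once $H$ is polynomially larger than the average row sparsity. Table~\ref{tab} gives a comparison. In Section~\ref{sec:dependent} we remove the middle term entirely for deterministic actions, which covers the common case of DMDPs with post-decision states.

The improvement requires many actions. When every state has $O(1)$ actions, $N_1=\Theta(N)$ and our bounds are no better than those of prior work.

\begin{table}[ht]
\centering
\caption{Offline running times for $\varepsilon$-optimal policies, omitting logarithmic factors. The example has $n$ states, $n$ actions per state, $O(1)$ successors per action, and $H=n$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm}&\textbf{Runtime}&\textbf{Example}\\
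\midrule
Value iteration \cite{Put94}&$NH$&$n^3$\\
Variance reduction \cite{SWWY18}&$N+\Atot H^3$&$n^5$\\
Truncated variance reduction \cite{JKSW24}&$N+\Atot H^2$&$n^4$\\
Sample reuse \cite{JKSW25}&$N+\sqrt{N\Atot}\,H$&$n^3$\\
IPM \cite{BLL21}&$\Atot|\cS|+|\cS|^{2.5}$&$n^3$\\
IPM \cite{LS15}&$N\sqrt{|\cS|}+|\cS|^{2.5}$&$n^{5/2}$\\
\midrule
Theorem~\ref{thm:main}&$N+N^{2/3}(\Atot H)^{1/3}+N_1H$&$n^{7/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with IPMs.}
IPMs depend only polylogarithmically on $H$ and remain faster for very long horizons; see \cite{GST26} for a recent account of the known bounds. For rows with $O(1)$ nonzero entries, the two terms of our bound $NH^{1/3}+|\cS|H$ are at most the corresponding terms of the Lee--Sidford bound whenever $H\le|\cS|^{3/2}$. Our algorithm solves no linear systems.

\subsection{Overview of approach}

It suffices to halve the error of an underestimate $\bv$ of $\bv^\star$, and we scale so that this error is at most $1$. The \emph{advantage} of an action $a\in\cA_s$ is $r_a+\gamma\bp_a^\top\bv-\bv(s)$. We call $a$ \emph{violated} if its advantage is positive. The error at a state is at most the discounted sum of the violations along an optimal trajectory from it. We run $T=\otilde(H)$ rounds, and we are done if the violations of a typical action on this trajectory sum to $\otilde(1)$ over all rounds.

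\paragraph{Sampled backups.}
Give the actions of each state weights with total $\otilde(1)$. When the value of a state rises, we back up each action leading into it at a random rate proportional to the weight of the action. This is a randomized form of prioritized sweeping \cite{MA93}. It costs $\otilde(H)$ backups per state, and it keeps the weighted sum of the violations at each state below $\otilde(1/T)$. Actions of small weight can still be badly violated.

\paragraph{Reweighting at random thresholds.}
In each round we draw a threshold that is at most $\zeta$ with probability about $\zeta$, and we double the weight of every action violated by more than the threshold. Doubling the weights of violated constraints is Clarkson's idea \cite{Cla95}, and random thresholds were used for a similar purpose by Koufogiannakis and Young \cite{KY14}. The sampled backups keep the total weight small, so each weight doubles $\otilde(1)$ times. A violation of size $e$ causes a doubling with probability about $e$. Hence the violations of each action sum to $\otilde(1)$ in expectation. The remaining difficulty is to list the violated actions without examining all actions.

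\paragraph{Sampling differences.}
As in recursive variance reduction \cite{JKSW24} and its dyadic version \cite{CLZ26}, we estimate how the advantages have changed since an earlier round. If the values have increased by $\by$, the advantage of $a\in\cA_s$ changes by an average of the differences $\by(j)-\by(s)$ over the successors $j$ of $a$. These are differences across the edges of a graph. Following \cite{BLN20}, an expander decomposition lets us sample edges in proportion to their squared differences, in time proportional to $|\cS|$ plus the number of samples. In particular, an action whose differences are small is usually not touched in that round.

\paragraph{Truncation and tolerances.}
Some actions have large differences in many rounds, and we cannot afford to monitor them accurately. We give each action a budget of samples, and whenever the budget is exhausted we double the size of the violations that we tolerate for that action. The key point is that this does little harm. If $\by$ is truncated at height $1/B$, then the sum of its squared differences along an optimal trajectory is bounded by roughly $1/B$ times the sum of the violations along that trajectory (Lemma~\ref{lem:energy}). So on the optimal trajectory, the tolerances are controlled by the violations. The violations are in turn controlled by the tolerances, and with a large enough budget the two inequalities bound both.

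\paragraph{Our method.}
Truncation is used here to reduce variance, as in \cite{JKSW24}, but it is applied inside the estimator and does not slow the iterates. The part of $\by$ above $1/B$ is handled exactly, which touches each state $\otilde(B)$ times. The $\otilde(B)$ rounds with the smallest thresholds are also handled exactly. In the other rounds a total budget of $\otilde(H/B^2)$ samples per action suffices. Monitoring thus costs $\otilde(NB+\Atot H/B^2+|\cS|H)$, and optimizing $B$ gives Theorem~\ref{thm:main}.

\subsection{Notation and paper outline}

\paragraph{General notation.}
Inequalities, minima, and the positive and negative parts $x_+=\max\{x,0\}$ and $x_-=(-x)_+$ apply entrywise to vectors. We write $\Poi(\lambda)$ for the Poisson distribution with mean $\lambda$. We count arithmetic operations on real numbers and assume that uniform and exponential random variables can be drawn in unit time.

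\paragraph{DMDP.}
For $a\in\cA$ let $s_a$ be its state, and put
\[
Q_a(\bv):=r_a+\gamma\bp_a^\top\bv,\qquad \adv_a(\bv):=Q_a(\bv)-\bv(s_a).
\]
A pair $(\bv,\pi)$ is \emph{certified} if $\bv(s)\le Q_{\pi(s)}(\bv)$ for all $s$. Iterating this inequality gives $\bv\le\bv^\pi\le\bv^\star$.

Fix an optimal policy $\pi^\star$ with transition matrix $\bP^\star$. For $\bx\in\R^\cA$ let $\cG\bx:=(\bm I-\gamma\bP^\star)^{-1}(x_{\pi^\star(s)})_{s\in\cS}$. The map $\cG$ is linear and monotone, and
\begin{equation}\label{eq:G}
\cG\mathbf 1=H\mathbf 1,\qquad \cG\,\adv(\bv)=\bv^\star-\bv .
\end{equation}
We model discounting by a sink $\perp$ at which all value vectors are zero. Let $\bar\bp_a(j):=\gamma\bp_a(j)$ for $j\in\cS$ and $\bar\bp_a(\perp):=1-\gamma$. Then $(\cG\bx)(s)$ is the expected sum of $\bx$ along the trajectory of $\pi^\star$ from $s$ to $\perp$. With $j$ ranging over $\cS\cup\{\perp\}$, we have
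\begin{equation}\label{eq:diff}
\adv_a(\bv+\by)-\adv_a(\bv)=\sum_j\bar\bp_a(j)\bigl(\by(j)-\by(s_a)\bigr).
\end{equation}
We define the \emph{energy} of $\by$ at $a$ as $\cE_a(\by):=\sum_j\bar\bp_a(j)(\by(j)-\by(s_a))^2$.

\paragraph{Outline.}
Section~\ref{sec:offline} proves Theorem~\ref{thm:main} and Section~\ref{sec:dense} proves Theorem~\ref{thm:dense}. Section~\ref{sec:dependent} gives faster bounds for structured DMDPs.

\section{Offline algorithm}\label{sec:offline}

We build a procedure, \RVI, that halves the error at any given state with constant probability. Until the proof of Theorem~\ref{thm:main} we assume that we start from a certified pair $(\bv_0,\pi_0)$ with $\bv^\star-\bv_0\le\mathbf 1$, and we use no bound on the rewards. All iterates will satisfy $\bv_0\le\bv\le\bv^\star$, and therefore $\adv_a(\bv)\le\bv^\star(s_a)-\bv(s_a)\le1$.

The parameters are as follows.
\begin{itemize}
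\item $L:=\lceil C\log(2NH)\rceil$, where $C$ is a sufficiently large absolute constant.
\item $T=2^F$ is the least power of two with $T\ge240LH$.
\item $B$ is the largest power of two with $B\le\max\{1,(\Atot H/N)^{1/3}\}$.
\item $K:=2\cdot10^4L^4T/B^2$ and $W:=10L^2$.
\end{itemize}
For large $C$ we have $F+1\le L/4$, $\log_2(W\Atot)\le L$, $4L^3T^2\le2^L$ and $K\ge L$. Moreover, a union bound over $O(NT)$ events of probability $O(e^{-L/16})$ gives probability at most $1/100$.

The first subroutine, \Sweep\ (Algorithm~\ref{alg:sweep}), performs the sampled backups. It modifies the current pair $(\bv,\pi)$ and uses weights $w_a>0$. It only increases $\bv$, and it keeps the pair certified because each $Q_a$ is monotone.

\begin{algorithm}[ht]
\caption{$\Sweep(U)$}\label{alg:sweep}
\KwIn{A multiset $U$ of actions.}
\While{$U\neq\emptyset$}{
Remove an action $a$ from $U$ and compute $\eta=\adv_a(\bv)$\;
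\If{$\eta>0$}{
$\bv(s_a)\gets\bv(s_a)+\eta$ and $\pi(s_a)\gets a$\;
For each $b\in\cA$ independently, add $\Poi\bigl(2Tw_b\,\gamma\bp_b(s_a)\,\eta\bigr)$ copies of $b$ to $U$\label{line:spawn}\;
}}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Consider a sequence of calls to \Sweep\ in which the first input is $\cA$ and every later input contains all actions whose weights have changed since the previous call. With probability at least $0.99$, at the end of every call and for every $s\in\cS$,
\begin{equation}\label{eq:sweep}
\sum_{a\in\cA_s}w_a\Bigl(\adv_a(\bv)-\frac1{2T}\Bigr)_+\le\frac L{2T}.
\end{equation}
While the total weight at each state is at most $W$, the expected total time is $\otilde(TWN_1)$ plus $\otilde(\nnz(\bp_a))$ for each occurrence of an action $a$ in an input.
\end{lemma}

\begin{proof}
Whenever $Q_b(\bv)$ rises from $q$ to $q'$, Line~\ref{line:spawn} adds $\Poi(2Tw_b(q'-q))$ copies of $b$. Regard these copies as the points of a Poisson process of intensity $2Tw_b$ on $(q,q']$.

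Fix $s$ and a point $x$ of the grid $\{\bv_0(s)+i/(2T):0\le i\le2T\}$. Let $\Lambda$ be the total intensity that the actions in $\cA_s$ have so far placed above $x$. The process
\[
e^{\Lambda}\cdot\mathbf 1[\text{no action in $\cA_s$ has a point above $x$}]
\]
is a nonnegative martingale starting at $1$. So the probability that $\Lambda$ ever exceeds $L$ while there is no such point is at most $e^{-L}$. With probability at least $0.99$ this happens for no pair $(s,x)$.

At the end of a call, let $x$ be the least grid point with $x\ge\bv(s)$. Just after an action $a\in\cA_s$ is processed, $\bv(s)$ is at least the value of $Q_a$ that was computed. This has two consequences. First, no action in $\cA_s$ has a point above $x$, since all copies have been processed. Hence $\Lambda\le L$. Second, each $a\in\cA_s$ has been processed since its weight was last set, and at that moment $Q_a\le x$. Hence $\Lambda\ge2T\sum_{a\in\cA_s}w_a(Q_a(\bv)-x)_+$. Since $x\le\bv(s)+1/(2T)$, this gives \eqref{eq:sweep}.

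For the running time, store the nonzero numbers $w_b\bp_b(j)$ of each column $j$ in a balanced tree of partial sums. Changing $w_b$ then costs $\otilde(\nnz(\bp_b))$, and Line~\ref{line:spawn} costs $\otilde(1)$ plus $\otilde(1)$ per copy added. Each $Q_b$ rises by at most $1$ in total, so the expected number of added copies of actions in $\cA_s$ is at most $2TW$. Processing one of them costs $\otilde(\max_{a\in\cA_s}\nnz(\bp_a))$.
\end{proof}

To monitor the actions that \Sweep\ overlooks, we need to sample edges of a graph according to the differences of a given vector across them. We use the following result of Bernstein et al., which builds on \cite{SW19}. A graph is a \emph{$\phi$-expander} if every vertex set with at most half of the total degree has at least $\phi$ times its total degree in outgoing edges.

\begin{theorem}[Dynamic expander decomposition, restated from \cite{BBG22}]\label{thm:expander}
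For some $\phi=1/\mathrm{polylog}(n)$, there is a randomized data structure that explicitly maintains a partition of the edges of an unweighted $n$-vertex graph into $\phi$-expanders, with each vertex in $O(\log n)$ of them. It has nearly linear preprocessing time and supports edge insertions and deletions in $\mathrm{polylog}(n)$ amortized time. These guarantees hold with high probability against an adaptive adversary.
\end{theorem}

The next lemma is a version of the sampler in \cite{BLN20}. We include a proof because we need exact Poisson counts.

\begin{lemma}\label{lem:sampler}
Consider a multigraph on $\cS\cup\{\perp\}$ with $O(N)$ edges and weights $\omega_e\in[0,1]$. After $\otilde(N)$ preprocessing, we can change a weight in $\otilde(1)$ amortized time and answer the following query. Given $\bz$ with entries in $[0,1]$, $q\in\{1,2\}$ and $0<\beta\le2^L$, draw independent counts
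\[
n_e\sim\Poi\bigl(\beta\omega_e|\bz(i)-\bz(j)|^q\bigr),\qquad e=\{i,j\},
\]
and list the nonzero ones. Unless the structure of Theorem~\ref{thm:expander} fails, which has probability at most $0.01$, a query takes expected time $\otilde(|\cS|+\sum_e\E n_e)$.
\end{lemma}

\begin{proof}
Discard loops, and merge parallel edges by adding their weights, keeping the summands in a tree of partial sums. Round each merged weight up to a power of two that is at least $2^{-L}/N$. This gives $O(L)$ weight classes. Apply Theorem~\ref{thm:expander} to each class, padding with isolated vertices if necessary to lower the failure probability.

Consider a query, and an expander $X$ in the class of weight $\bar\omega$. Let $M$ be a degree-weighted median of $\bz$ on $X$. The coarea formula for $q=1$, and Cheeger's inequality for $q=2$, give
\begin{equation}\label{eq:cheeger}
\sum_{i}\deg_X(i)\,|\bz(i)-M|^q\le2\phi^{-q}\sum_{\{i,j\}\in X}|\bz(i)-\bz(j)|^q .
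\end{equation}
Let each vertex $i$ of $X$ propose $\Poi(2\beta\bar\omega\deg_X(i)|\bz(i)-M|^q)$ independent uniformly random incident edges. The numbers of proposals of different edges are independent and Poisson. For $\{i,j\}$ the mean is
\[
2\beta\bar\omega\bigl(|\bz(i)-M|^q+|\bz(j)-M|^q\bigr)\ge\beta\bar\omega|\bz(i)-\bz(j)|^q .
\]
Thin the proposals to the exact rate of the merged edge, and assign each survivor to a parallel copy with probability proportional to its weight. This gives the required distribution.

Computing the medians and rates takes $\otilde(|\cS|)$ time. By \eqref{eq:cheeger}, the expected number of proposals is $\otilde(1+\sum_e\E n_e)$, where the additive constant accounts for rounding up the smallest weights.
\end{proof}

We now describe the monitoring. In round $t\in\{1,\dots,T\}$ we have an iterate $\bv_t$, and we then draw an independent \emph{level} $f_t\in\{0,\dots,F\}$ with $\Pr[f_t\ge f]=2^{-f}$. The round is \emph{exact} if $2^{f_t}\ge T/B$ or if no earlier round has level at least $f_t$. Otherwise its \emph{parent} $\pa(t)$ is the latest earlier round of level at least $f_t$. Two facts follow from this definition:
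\begin{enumerate}
\item[(P1)] The intervals $(\pa(t),t]$ of the inexact rounds of any one level are disjoint.
\item[(P2)] The children of a round $t$ have distinct levels, all at most $f_t$.
\end{enumerate}
Each action has a \emph{tolerance} $\rho_a\in\{1,2,4,\dots,T\}$ and a counter $c_a$. It is \emph{live} while $\rho_a<T$. The subroutine \Track\ (Algorithm~\ref{alg:track}) maintains estimates $x^{(t)}_a$ of the advantages of live actions and reports the large ones. Only its last stage, $i=0$, contributes to the estimates. The earlier stages raise the tolerances of expensive actions before too many samples are spent on them.

\begin{algorithm}[ht]
\caption{$\Track(t)$}\label{alg:track}
\eIf{round $t$ is exact}{$\bx^{(t)}=\adv(\bv_t)$\;}{
$\by_t=\bv_t-\bv_{\pa(t)}$ and $\bz_t=\min\{\by_t,B^{-1}\mathbf 1\}$\tcp*{truncation}
\For{each stage $i=L,L-1,\dots,0$}{
\For(\tcp*[f]{done implicitly, by Lemma~\ref{lem:sampler}}){each live action $a$}{
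Let $\zeta_a=\rho_a2^{-f_t}/(2L)$ and $g_{aj}=\bz_t(j)-\bz_t(s_a)$ for $j\in\cS\cup\{\perp\}$\;
Draw $n_{aj}\sim\Poi\bigl(2^{-i}L\,\bar\bp_a(j)\,g_{aj}^2/\zeta_a^2\bigr)$ independently for all $j$\label{line:draw}\;
\lIf{$i=0$}{$\Delta_a=\sum_{j:\,|g_{aj}|\ge\zeta_a}n_{aj}\,\zeta_a^2/(L\,g_{aj})$}
$c_a\gets c_a+\sum_jn_{aj}$\;
\lIf{$c_a\ge K$}{$c_a\gets0$ and $\rho_a\gets2\rho_a$}
}}
$x^{(t)}_a=x^{(\pa(t))}_a+\Delta_a+\gamma\bp_a^\top(\by_t-\bz_t)-(\by_t-\bz_t)(s_a)$ for all live $a$\label{line:update}\;
}
\Return{$R_t=\{\text{live }a:\ x_a^{(t)}\ge2\rho_a2^{-f_t}\}$}
\end{algorithm}

In stage $i$, the number of samples drawn for a live action $a$ is Poisson with mean
\begin{equation}\label{eq:mean}
2^{-i}\cdot4L^3\,4^{f_t}\,\cE_a(\bz_t)/\rho_a^2 .
\end{equation}
The next two lemmas hold for any adaptively chosen iterates $\bv_0\le\bv_1\le\dots\le\bv_T\le\bv^\star$.

\begin{lemma}\label{lem:accuracy}
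With probability at least $0.98$, every round $t$ satisfies
\begin{equation}\label{eq:sandwich}
\{a:\adv_a(\bv_t)\ge3\rho_a2^{-f_t}\}\subseteq R_t\subseteq\{a:\adv_a(\bv_t)\ge2^{-f_t}\},
\end{equation}
where the tolerances are those at the end of the round.
\end{lemma}

\begin{proof}
Condition on everything before the last stage of an inexact round. The mean of $\Delta_a$ is $\sum_{j:|g_{aj}|\ge\zeta_a}\bar\bp_a(j)g_{aj}$, which is within $\zeta_a$ of $\sum_j\bar\bp_a(j)g_{aj}$. Each sample changes $\Delta_a$ by at most $\zeta_a/L$, and the variance of $\Delta_a$ is at most $\zeta_a^2/L$. By Bernstein's inequality for weighted sums of independent Poisson variables, $\Delta_a$ is within $\zeta_a$ of its mean except with probability $2e^{-3L/8}$. By \eqref{eq:diff} and a union bound, with probability at least $0.99$ every execution of Line~\ref{line:update} adds an error of at most $2\zeta_a\le\rho_a2^{-f_t}/L$.

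Now follow the parents from round $t$ until an exact round is reached. To bound the length of this chain, extend the sequence of levels to all negative times and reveal it backward from $t$. Each step to a parent strictly increases the level with probability $1/2$, independently of the previous steps. So the chain has more than $L$ inexact rounds only if $L$ fair coins show fewer than $F\le L/4$ heads, which has probability at most $e^{-L/16}$. With probability at least $0.99$ this happens for no $t$.

All rounds in the chain have level at least $f_t$, and tolerances never decrease. Hence $|x^{(t)}_a-\adv_a(\bv_t)|\le\rho_a2^{-f_t}$ for all live $a$. An action that is not live belongs to neither of the first two sets in \eqref{eq:sandwich}, because $3\rho_a2^{-f_t}\ge3>\adv_a(\bv_t)$. The inclusions follow.
\end{proof}

\begin{lemma}\label{lem:time}
With probability at least $0.97$, the $T$ calls to \Track\ take total time
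\[
\otilde\Bigl(NB+\Atot K+|\cS|T+\sum_t|R_t|\Bigr).
\]
\end{lemma}

\begin{proof}
Keep one array of estimates, a max-heap of the live actions keyed by $x_a/\rho_a$, and a stack of the sparse updates made in Line~\ref{line:update}. An exact round rebuilds the array and the heap and clears the stack. An inexact round $t$ first pops and undoes all updates of level below $f_t$, which restores $\bx^{(\pa(t))}$, and then pushes its own update. Each update is undone at most once, and $R_t$ is read from the heap.

The expected number of exact rounds is at most $B+F+1$, and each costs $\otilde(N)$. Each coordinate of $\bv$ rises by at most $1$. By (P1), a state therefore lies in the support of $\by_t-\bz_t$ in at most $B$ rounds of each level. In those rounds we scan its actions and its column of $\bP$, for a total cost of $\otilde(NB)$.

For Line~\ref{line:draw}, use Lemma~\ref{lem:sampler} with an edge $\{s_a,j\}$ of weight $\bar\bp_a(j)/\rho_a^2$ for each live $a$ and each $j$ in the support of $\bar\bp_a$. Weight changes cost $\otilde(NF)$ in total, and there are $O(TL)$ queries. It remains to bound the sum of the means \eqref{eq:mean}.

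For each action and each value of its tolerance, realize the successive sample counts as increments of one unit-rate Poisson process, over consecutive intervals whose lengths are the means. Such a process has fewer than $K$ points in $[0,2K]$ with probability at most $e^{-K/4}$. With probability at least $0.99$ this happens for none of the $\Atot F$ processes. Assume so.

We claim that every mean \eqref{eq:mean} is at most $4K$. In the first stage of a round it is at most $2^{-L}4L^3T^2\le1$. If it is below $2K$ in some stage, it is below $4K$ in the next. If it is at least $2K$, then $\rho_a$ doubles and the next mean is no larger. This proves the claim. A stage at a given tolerance begins only if less than $2K$ of the corresponding process has been used. So the means at that tolerance sum to at most $6K$, and all means together sum to at most $6KF\Atot$.

The expected time spent while the sum of the means stays below this bound is as stated. Markov's inequality, applied with failure probability $0.01$, completes the proof.
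\end{proof}

\RVI\ (Algorithm~\ref{alg:main}) alternates between the two subroutines.

\begin{algorithm}[ht]
\caption{$\RVI(\bv_0,\pi_0)$}\label{alg:main}
\KwIn{A certified pair $(\bv_0,\pi_0)$ with $\bv^\star-\bv_0\le\mathbf 1$.}
$(\bv,\pi)\gets(\bv_0,\pi_0)$ and $R_0=\cA$\;
$w_a\gets1/|\cA_{s_a}|$, $\rho_a\gets1$ and $c_a\gets0$ for all $a\in\cA$\;
\For{each round $t=1,\dots,T$}{
Run $\Sweep(R_{t-1})$ and set $\bv_t=\bv$\;
Draw the level $f_t$ and set $R_t=\Track(t)$\;
$w_a\gets2w_a$ for all $a\in R_t$\;
}
\Return{$(\bv,\pi)$}
\end{algorithm}

Call a round \emph{good} if \eqref{eq:sandwich} holds and, at its end, the total weight at every state is at most $W$. Weights start at $1/\Atot$ or more. So in any initial sequence of good rounds, each action is reported at most $\log_2(W\Atot)\le L$ times.

\begin{corollary}\label{cor:good}
With probability at least $0.89$, all rounds of \RVI\ are good and its running time is $\otilde(NB+\Atot H/B^2+N_1H)$.
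\end{corollary}

\begin{proof}
Assume the events of Lemmas~\ref{lem:sweep} and \ref{lem:accuracy}. Every $a\in R_t$ satisfies $\adv_a(\bv_t)-1/(2T)\ge2^{-f_t}/2$. By \eqref{eq:sweep}, round $t$ adds at most $L2^{f_t}/T$ to the total weight at any state. Since $\E\,2^{f_t}\le F+1$, we have $\sum_t2^{f_t}\le25(F+1)T$ with probability at least $0.96$. The total weight at each state then stays below $1+25L(F+1)\le W$, so all rounds are good.

In that case each action occurs in at most $L+1$ inputs to \Sweep, and $\sum_t|R_t|\le L\Atot$. The time bound follows from Lemma~\ref{lem:time}, and from Lemma~\ref{lem:sweep} with Markov's inequality. The failure probabilities sum to $0.01+0.02+0.04+0.03+0.01=0.11$.
\end{proof}

We turn to convergence. The following lemma is what justifies raising the tolerances. It is a total variance bound in the tradition of \cite{AMK13}. Its closest relative is a bound of \cite{CLZ26} for the difference of two nearby vectors that satisfy all Bellman inequalities. Here the vectors may be far apart and may violate those inequalities.

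\begin{lemma}\label{lem:energy}
Let $\bv\le\bv'\le\bv^\star$, $\theta>0$ and $\bz=\min\{\bv'-\bv,\theta\mathbf 1\}$. Then
\[
\cG\,\cE(\bz)\le\theta^2\mathbf 1+2\theta\,\cG\bigl(\adv(\bv)_++\adv(\bv')_+\bigr).
\]
\end{lemma}

\begin{proof}
Let $\by=\bv'-\bv$ and $\chi=\theta-\bz$, so that $0\le\chi\le\theta$ and $\chi(\perp)=\theta$. For any action $a\in\cA_s$, expanding the square gives
\begin{equation}\label{eq:square}
\sum_j\bar\bp_a(j)\chi(j)^2-\chi(s)^2=\cE_a(\bz)+2\chi(s)\bigl(\bz(s)-\gamma\bp_a^\top\bz\bigr).
\end{equation}
If $\chi(s)>0$ then $\bz(s)=\by(s)$. Since $\bz\le\by$, in this case
\[
\bz(s)-\gamma\bp_a^\top\bz\ge\by(s)-\gamma\bp_a^\top\by=\adv_a(\bv)-\adv_a(\bv').
\]
So the last term of \eqref{eq:square} is always at least $-2\theta(\adv_a(\bv)_-+\adv_a(\bv')_+)$.

Apply $\cG$ to \eqref{eq:square}. Along the trajectory from a state $s$ to $\perp$, the left side telescopes in expectation to $\chi(\perp)^2-\chi(s)^2\le\theta^2$. Finally, $\cG\,\adv(\bv)\ge\mathbf 0$ by \eqref{eq:G}, and therefore $\cG(\adv(\bv)_-)\le\cG(\adv(\bv)_+)$.
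\end{proof}

\begin{lemma}\label{lem:halve}
For each $s\in\cS$, the probability that all rounds of \RVI\ are good and $\bv^\star(s)-\bv_T(s)>1/2$ is at most $4/19$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first round that is not good, or $T$ if there is none. Let $\bar\rho_a$ be the tolerance of $a$ at the end of round $\tau$. Define
\[
D_t:=\bigl(\cG(\adv(\bv_t)_+)\bigr)(s),\qquad Z:=\E\sum_{t\le\tau}D_t,\qquad \Gamma:=\E\,(\cG\bar{\bm\rho})(s).
\]
Both $Z$ and $\Gamma$ are at most $TH$. The event $\{t\le\tau\}$, the vector $\bv_t$ and the tolerances at the start of round $t$ are all determined before $f_t$ is drawn. We bound $Z$ in terms of $\Gamma$, and then $\Gamma$ in terms of $Z$.

\emph{Violations are controlled by tolerances.}
Fix an action $a$. Let $e_t=\adv_a(\bv_t)_+\le1$, and let $\rho$ be the tolerance of $a$ at the start of round $t$. Let $I_t$ be the indicator of the event $3\rho2^{-f_t}\le e_t$. If $e_t\ge3\rho/T$, then the least $f$ with $3\rho2^{-f}\le e_t$ satisfies $1\le f\le F$ and $2^{-f}>e_t/(6\rho)$. Hence in all cases
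\[
e_t\le\frac{3\rho}T+6\rho\,\E[I_t\mid\text{history before $f_t$ is drawn}].
\]
If $t<\tau$ and $I_t=1$, then by \eqref{eq:sandwich} either $a$ is reported in round $t$ or its tolerance changes in that round. Thus $\sum_{t\le\tau}I_t\le L+F+1$. Since $\rho\le\bar\rho_a$ for $t\le\tau$, we obtain
\[
\E\sum_{t\le\tau}e_t\le\bigl(3+6(L+F+1)\bigr)\,\E\bar\rho_a\le12L\,\E\bar\rho_a .
\]
Applying $\cG$ gives
\begin{equation}\label{eq:Z}
Z\le12L\,\Gamma .
\end{equation}

\emph{Tolerances are controlled by violations.}
A doubling from $\rho$ to $2\rho$ requires $K$ samples drawn at tolerance $\rho$. So $\bar\rho_a-1$ is at most $1/K$ times the sum, over the samples drawn for $a$ in rounds $t\le\tau$, of the tolerance at which each was drawn. Take expectations using \eqref{eq:mean} and $\rho\ge1$, and sum over the stages. Writing $\sum'$ for a sum over the inexact rounds $t\le\tau$, we get
\[
\E\bar\rho_a\le1+\frac{8L^3}K\,\E\sum\nolimits'4^{f_t}\cE_a(\bz_t).
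\]
Applying $\cG$ and Lemma~\ref{lem:energy} with $\theta=1/B\le1$ gives
\[
\Gamma\le H+\frac{8L^3}{KB}\,\E\sum\nolimits'4^{f_t}\bigl(1+2D_t+2D_{\pa(t)}\bigr).
\]
Let $\beta_t=\min\{4^{f_t},(T/B)^2\}$. By (P2), the sum of $4^{f_{t'}}$ over the children $t'$ of a round $t$ is at most $\frac43\beta_t$. The last sum is therefore at most $\sum_{t\le\tau}\beta_t(1+5D_t)$. Conditionally on the history before $f_t$ is drawn, $\beta_t$ has mean at most $\sum_{f\le\log_2(T/B)}4^f2^{-f}\le2T/B$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\le H+\frac{80L^3T}{KB^2}(T+Z)\le H+\frac{T+Z}{240L}.
\end{equation}

Combining \eqref{eq:Z} and \eqref{eq:Gamma} with $T\ge240LH$ gives $Z\le T/20+(T+Z)/20$, that is, $Z\le2T/19$. By \eqref{eq:G} and monotonicity of the iterates, $\bv^\star(s)-\bv_T(s)\le\bv^\star(s)-\bv_t(s)\le D_t$ for every $t$. On the event in the statement we thus have $\tau=T$ and $\sum_{t\le\tau}D_t>T/2$. The lemma follows from Markov's inequality.
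\end{proof}

Repeating \RVI\ at geometrically decreasing scales now proves the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stop any call to \RVI\ that exceeds the time bound of Corollary~\ref{cor:good}, and return its current pair. Whatever the random choices, a call returns a certified pair and does not decrease $\bv$. By Corollary~\ref{cor:good} and Lemma~\ref{lem:halve}, the returned error at any fixed state is at most $1/2$ with probability at least $0.89-4/19>1/2$.

Start from $\bv=\mathbf 0$ and any policy. This pair is certified and has error at most $\alpha=H$. Run $J=\max\{1,\lceil\log_2(H/\varepsilon)\rceil\}$ phases. In each phase, measure rewards and values in units of $\alpha$, call \RVI\ $\lceil\log_2(|\cS|J/\delta)\rceil$ times in succession, and then halve $\alpha$. If the error is at most $\alpha$ at the start of a phase, it is at most $\alpha/2$ at all states at its end, except with probability $\delta/J$. So with probability $1-\delta$ the final pair satisfies
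\[
\bv^\star-\varepsilon\mathbf 1\le\bv\le\bv^\pi\le\bv^\star .
\]
There are $\otilde(1)$ calls, and our choice of $B$ gives $NB+\Atot H/B^2=O(N+N^{2/3}(\Atot H)^{1/3})$.
\end{proof}

\section{Algorithm for dense transitions}\label{sec:dense}

The term $N_1H$ arises because \Sweep\ evaluates rows of $\bP$ exactly. We can shorten long rows beforehand by the variance reduction technique of \cite{SWWY18}.

\begin{lemma}\label{lem:sparsify}
Given $\bv$ with $\|\bv-\bv^\star\|_\infty\le\alpha$, we can construct in $\otilde(N)$ time a DMDP with real rewards and the same states, actions and discount factor, whose rows satisfy $\nnz(\hat\bp_a)\le\min\{\nnz(\bp_a),\otilde(H^2)\}$. With probability $1-\delta$, its optimal value $\hat\bv^\star$ satisfies $\|\hat\bv^\star-\bv^\star\|_\infty\le\alpha/4$.
\end{lemma}

\begin{proof}
Let $M=\lceil32H^2\ln(2\Atot/\delta)\rceil$. If $\nnz(\bp_a)\le M$, let $\hat\bp_a=\bp_a$. Otherwise let $\hat\bp_a$ be the empirical distribution of $M$ independent samples from $\bp_a$. Put $\hat r_a=r_a+\gamma(\bp_a-\hat\bp_a)^\top\bv$. This takes $\otilde(N)$ time. By Hoeffding's inequality, with probability $1-\delta$ every action satisfies
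\[
\bigl|\hat r_a+\gamma\hat\bp_a^\top\bv^\star-Q_a(\bv^\star)\bigr|=\gamma\bigl|(\hat\bp_a-\bp_a)^\top(\bv^\star-\bv)\bigr|\le\frac\alpha{4H}.
\]
So the Bellman operator of the new DMDP moves $\bv^\star$ by at most $\alpha/(4H)$. As it is a $\gamma$-contraction, its fixed point is within $\alpha/4$ of $\bv^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Start from $\bv=\mathbf 0$ and $\alpha=H$. Apply Lemma~\ref{lem:sparsify}, and use Theorem~\ref{thm:main} to compute $\alpha/4$-optimal values of the new DMDP. Its rewards have magnitude $O(H)$, so mapping them affinely into $[0,1]$ changes the required accuracy only by a factor $O(H)$. It has at most $N$ transitions, and its value of $N_1$ is $\otilde(|\cS|H^2)$. The resulting vector is within $\alpha/2$ of $\bv^\star$.

Repeat this $O(\log(2+H/\varepsilon))$ times, dividing $\delta$ among the repetitions, to obtain $\varepsilon/(2H)$-optimal values. A greedy policy for these values is $\varepsilon$-optimal \cite{SY94} and is found in $O(N)$ time.
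\end{proof}

\section{Faster problem-dependent running times}\label{sec:dependent}

The factor $H^{1/3}$ comes from actions whose differences $\by(j)-\by(s_a)$ are large but cancel in the average \eqref{eq:diff}. Call an action \emph{deterministic} if $\nnz(\bp_a)=1$. For such an action there is essentially no cancellation, and a polylogarithmic budget of samples suffices. Let $N_{\mathrm{rand}}$ be the number of nonzero entries in the rows of the other actions.

\begin{theorem}\label{thm:dependent}
In the offline setting, an $\varepsilon$-optimal policy and $\varepsilon$-optimal values can be computed with probability $1-\delta$ in time $\otilde(\Atot+(|\cS|+N_{\mathrm{rand}})H)$.
\end{theorem}

\begin{proof}
Set $B=1$, so that $\bz_t=\by_t$, and set $K=2000L^4$. We make two changes to \Track.
\begin{itemize}
\item The advantage of each action that is not deterministic is computed exactly in every round, and its tolerance stays $1$. This costs $\otilde(N_{\mathrm{rand}}T)$.
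\item For a deterministic action, Line~\ref{line:draw} uses the means $2^{-i}L\,\bar\bp_a(j)|g_{aj}|/\zeta_a$. This is a query to Lemma~\ref{lem:sampler} with $q=1$ and weights $\bar\bp_a(j)/\rho_a$. If the last stage draws a sample for $a$, we compute $\Delta_a=\sum_j\bar\bp_a(j)g_{aj}$ exactly, in constant time. Otherwise $\Delta_a=0$.
\end{itemize}
The error of $\Delta_a$ exceeds $\zeta_a$ only if the last stage has mean above $L$ and draws no sample, which has probability at most $e^{-L}$. So Lemma~\ref{lem:accuracy} still holds. Doubling $\rho_a$ still prevents the mean from increasing in the next stage, so Lemma~\ref{lem:time} holds with the additional cost above. Since $N\le\Atot+N_{\mathrm{rand}}$ and $N_1\le|\cS|+N_{\mathrm{rand}}$, Corollary~\ref{cor:good} holds with the running time in the statement.

In the proof of Lemma~\ref{lem:halve}, only \eqref{eq:Gamma} needs a new argument. Let $\ell_a(\by)=\sum_j\bar\bp_a(j)|\by(j)-\by(s_a)|$ for deterministic $a$, and $\ell_a(\by)=0$ otherwise. If $a\in\cA_s$ leads deterministically to $j$, then
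\[
\ell_a(\by_t)=\gamma|\by_t(j)-\by_t(s)|+(1-\gamma)\by_t(s)\le\bigl|\adv_a(\bv_t)-\adv_a(\bv_{\pa(t)})\bigr|+\frac2H .
\]
For $\bv\le\bv^\star$, \eqref{eq:G} gives $\cG|\adv(\bv)|\le2\,\cG(\adv(\bv)_+)$. At the state fixed in Lemma~\ref{lem:halve}, $\cG\ell(\by_t)$ is therefore at most $2+2D_t+2D_{\pa(t)}$. Stage $i$ now has mean $2^{-i}\cdot2L^2\,2^{f_t}\ell_a(\by_t)/\rho_a$. Charging doublings to samples as before, and using (P2) and $\E\,2^{f_t}\le F+1\le L/4$, we obtain
\[
\Gamma\le H+\frac{4L^2}K\,\E\sum_{t\le\tau}2^{f_t}(2+6D_t)\le H+\frac{6L^3}K(T+Z)\le H+\frac{T+Z}{240L}.
\]
The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\paragraph{Post-decision states.}
In many applications an action selects a \emph{post-decision state}, such as the stock level after an order, and the random transition depends only on that selection \cite{Pow11}. Formally, the input lists distributions $\bm q_1,\dots,\bm q_k$ with $N'$ nonzero entries in total, and each action has an arbitrary reward and a pointer to one of them.

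Introduce a new state for each $\bm q_i$, with a single action of reward $0$ and transition distribution $\bm q_i$. Let each original action move deterministically to the corresponding new state, and use the discount factor $\sqrt\gamma$. This preserves the value of every policy at the original states and at most doubles $H$. By Theorem~\ref{thm:dependent}, such a DMDP can be solved in time
\[
\otilde\bigl(\Atot+(|\cS|+N')H\bigr),
\]
whereas value iteration takes $\otilde((\Atot+N')H)$. For example, with $n$ states, $n$ actions per state and $N'=O(n)$, the running time is nearly linear in the input for all $H\le n$.

\section{Conclusion}

We have shown that, in solving a DMDP, the work that is linear in the effective horizon need only be spent on about one action per state. The remaining actions can be monitored at the cost of $\otilde(H^{1/3})$ passes over the input, and at the cost of $\otilde(1)$ passes when they are deterministic. The main new ingredient is the rule that lowers the accuracy of an action according to the cost of monitoring it, together with the proof that an optimal policy seldom uses actions whose accuracy has been lowered much.

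Two questions remain open. The first is whether general DMDPs can be solved in time $\otilde(N+|\cS|\,\mathrm{poly}(H))$. Within our framework, this calls for a sampler that can recognize cancellation in \eqref{eq:diff}. The second is whether the energy bound of Lemma~\ref{lem:energy} can also reduce the work spent on states, which could extend the $H^{1/3}$ dependence to DMDPs with few actions.

\end{document}
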